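\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\tO}{\widetilde{O}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Stochastic Zeroth-order Optimization on Compact Manifolds:\\ The Optimal Accuracy Exponent to Order $1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of noisy function values needed to find a stationary point on a compact $d$-dimensional Riemannian submanifold. Li, Balasubramanian and Ma obtained $O(d/\epsilon^4)$ when the sample functions have Lipschitz gradients. With Lipschitz Hessians they obtained $O(d/\epsilon^{3.5}+d^4/\epsilon^{2.5})$ for an approximate local minimizer. Variance reduction lowers the accuracy exponent to $3$, which is optimal when the dimension may grow with $1/\epsilon$. We give an algorithm with oracle complexity $\tO(d/\epsilon^{\alpha})$, where $\alpha$ is explicit and less than $3$ for every $d$. In the two settings, $\alpha=3-13/d+O(d^{-2})$ and $\alpha=3-21/d+O(d^{-2})$. We also prove lower bounds for all randomized algorithms, which show that the constants $13$ and $21$ are optimal. The first lower bound holds on spheres, and the second on every closed connected manifold.
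\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\M}\ f(x):=\E_\xi F(x,\xi),
\end{equation}
where $\M\subset\R^n$ is a smooth, compact, connected submanifold of dimension $d$ without boundary. Only values of the sample functions $F(\cdot,\xi)$ at points of $\M$ are available. A point $x$ is \emph{$\epsilon$-stationary} if $\|\grad f(x)\|\le\epsilon$. It is an \emph{$\epsilon$-approximate local minimizer} if also $\lambda_{\min}(\hess f(x))\ge-\sqrt\epsilon$.

Li, Balasubramanian and Ma \cite[Theorems 3.2 and 3.4]{LBM} find such points with $O(d/\epsilon^4)$ and $O(d/\epsilon^{3.5}+d^4/\epsilon^{2.5})$ evaluations, respectively. Their smoothness assumptions hold for each sample function. This permits variance reduction, which gives the exponent $3$: a descent path has length $O(1/\epsilon)$, and tracking the gradient costs $O(1/\epsilon^2)$ samples per unit length.

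On a compact manifold both factors can be reduced. A randomized search shortens the path, and a long path must come back near places where estimates are already stored. We show that these two savings give the optimal exponent up to $O(d^{-2})$.

\subsection{Related Works}
In Euclidean space, SPIDER finds an $\epsilon$-stationary point with $O(d/\epsilon^3)$ values \cite{spider}, and it can be combined with zeroth-order negative curvature search \cite{ZXG}. On manifolds, $\tO(\epsilon^{-3})$ stochastic gradients suffice for stationary points \cite{ZZS,ZYF} and for approximate local minimizers \cite{HG}. Further zeroth-order Riemannian methods reduce the batch size \cite{LBM2} or accelerate the noiseless case \cite{HPWJ}.

The exponent $3$ is optimal in high dimension under mean-squared smoothness \cite{ACD}. Chen et al.\ \cite{Chen} prove that it remains optimal with sample-wise Lipschitz gradients and Hessians and unlimited reuse of samples. If only the mean is smooth, Xia and Yuan \cite{XY} prove that $\Omega(d/\epsilon^4)$ values are needed. In all three results the dimension grows with $1/\epsilon$.

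For exact oracles in fixed dimension, the study of stationary points on a cube goes back to \cite{Vav,BM}. Ou, Paudice and Wang \cite{OPW} recently determined the randomized exponent, which is $2d/(d+4)$ for $d\ge6$. Sun and Bao \cite{SB} treat exact second-order oracles.

We use several earlier ideas. Our estimator is an adaptive form of the multilevel Monte Carlo method of Heinrich and Sindambiwe \cite{HS}, stored in a structure like a cover tree \cite{BKL}. Sampling before local search, and hiding a descending path, go back to Aldous \cite{Ald}. The scheme ``sample, descend, explore a low component, descend'' appears for exact oracles in \cite{OPW}, as do lower bounds built from rooms with hidden exits. Biased random signs are used to handle sample reuse in \cite{Chen}. Our task is to determine how these mechanisms interact with smooth noise on a compact space.

\subsection{Main Contributions}
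Let $s=2$ refer to stationary points under Lipschitz gradients, and $s=3$ to approximate local minimizers under Lipschitz gradients and Hessians. Put $\alpha_s(d)=2$ for $d\le2s$, and
\begin{equation}\label{alpha}
\alpha_s(d)=\frac{(3d-2s)(d+2s)}{d^2+(4s-1)d-4s^2+2s}\qquad(d>2s).
\end{equation}
Put $\underline\alpha_s(d)=2$ for $d\le4s+2$, and
\begin{equation}\label{alphalow}
\underline\alpha_s(d)=\frac{3d-6+2s\nu}{d-3+s+s\nu},\qquad \nu=\frac{5(d-2)}{d-4s-2}\qquad(d>4s+2).
\end{equation}

\begin{enumerate}
\item Section \ref{sec:prelim} constructs a multilevel estimator of values, gradients and Hessians. It evaluates $F$ only on $\M$ and needs no vector transport.
\item Theorem \ref{thm:upper} gives oracle complexity $\tO(d/\epsilon^{\alpha_s(d)})$, with $\alpha_s(d)<3$. The constant depends only on the smoothness parameters and on a geometric parameter $\kappa$, which is absolute for unit spheres.
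\item Theorem \ref{thm:lower} gives lower bounds with exponent $\underline\alpha_s(d)$. Both \eqref{alpha} and \eqref{alphalow} expand as
\[
3-\frac{8s-3}{d}+O(d^{-2}),
\]
so this is the expansion of the optimal exponent.
\end{enumerate}
Table \ref{tab} compares the exponents. As an example, the second-order experiment in \cite{LBM} uses the Stiefel manifold $\mathrm{St}(6,4)$, of dimension $14$. There the exponent falls from $7/2$ to $9/4$.

Compactness is assumed in the second-order analysis of \cite{LBM}, but it is an additional hypothesis relative to their Theorem 3.2. We also evaluate each sample at more points than their estimators do, and we count every evaluation (see Remark \ref{rem}).

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & \cite{LBM} & Variance reduction & $d=10$ & $d=20$ & $d=50$ & $d=100$\\ \hline
$s=2$ & $4$ & $3$ & $[2,2.304]$ & $[2.432,2.546]$ & $[2.754,2.779]$ & $[2.873,2.881]$\\ \hline
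$s=3$ & $3.5$ & $3$ & $[2,2.134]$ & $[2.215,2.380]$ & $[2.628,2.671]$ & $[2.802,2.816]$\\ \hline
\end{tabular}
\caption{Exponents of $1/\epsilon$. The intervals are $[\underline\alpha_s(d),\alpha_s(d)]$, rounded outward.}\label{tab}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}
\subsection{Basics of the Riemannian Setting}
Let $\xi_1,\xi_2,\dots$ be independent samples. An oracle call chooses $x\in\M$ and an index $i$, and returns $F(x,\xi_i)$ exactly. Only oracle calls are counted. The metric on $\M$ is induced by $\R^n$, and $R:T\M\to\M$ is a smooth retraction. We assume that $F(\cdot,\xi)$ is of class $C^s$ and that $\E|F(x,\xi)|<\infty$. The following conditions are those of \cite{LBM}.

\begin{assumption}\label{A1}
Almost surely, for all $x\in\M$ and $\eta\in T_x\M$,
\[
|F(R_x(\eta),\xi)-F(x,\xi)-\langle\grad F(x,\xi),\eta\rangle|\le\tfrac12L_g\|\eta\|^2.
\]
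\end{assumption}
\begin{assumption}\label{A2}
Let $P_\eta$ be parallel transport along $t\mapsto R_x(t\eta)$, $0\le t\le1$. Almost surely, for all $x$ and $\eta$,
\[
\|P_\eta^{-1}\circ\hess F(R_x(\eta),\xi)\circ P_\eta-\hess F(x,\xi)\|\le L_H\|\eta\|.
\]
\end{assumption}
Problem $\mathrm P_2$ is to find an $\epsilon$-stationary point under Assumption \ref{A1}. Problem $\mathrm P_3$ is to find an $\epsilon$-approximate local minimizer under both assumptions. The bounded variance condition of \cite{LBM} is automatic here, by Lemma \ref{lem:ext}.

Distances are Euclidean unless stated otherwise. Norms of multilinear maps are operator norms. A set is \emph{$h$-separated} if its pairwise distances exceed $h$. Fix $\kappa\ge1$ such that:
\begin{itemize}
\item[(G1)] The intrinsic diameter of $\M$ is at most $\kappa$, and $\|\frac{d^2}{dt^2}R_x(t\eta)|_{t=0}\|\le\kappa\|\eta\|^2$.
\item[(G2)] The nearest-point projection $\pi$ onto $\M$ is smooth on $\mathcal U=\{z:\operatorname{dist}(z,\M)<1/\kappa\}$, and $\|D^j\pi\|\le\kappa$ there for $j=1,2,3$.
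\item[(G3)] For $0<h\le t$, a ball of radius $t$ centered on $\M$ contains at most $(\kappa t/h)^d$ points of any $h$-separated subset of $\M$.
\end{itemize}
Such a $\kappa$ exists by compactness. For unit spheres with the exponential or projection retraction it can be taken absolute, with (G3) following from volume comparison. By (G1) and (G3), an $h$-separated subset of $\M$ has at most $(\kappa^2/h)^d$ points when $h\le1$.

In Sections \ref{sec:prelim} and \ref{sec:alg}, constants depend only on $\kappa,L_g,L_H$. The notation $\tO$ also hides a fixed power of $\log(2d/(\epsilon p))$, where $p$ is the failure probability. Fix $x_0\in\M$, and normalize $f(x_0)=0$ in the analysis. Put
\[
\bar F(z,\xi)=F(\pi(z),\xi)-F(x_0,\xi),\qquad \bar f=\E\bar F=f\circ\pi .
\]

\begin{lemma}\label{lem:ext}
In problem $\mathrm P_s$ there is a constant $L$ such that, almost surely, $\|D^j\bar F\|\le L$ on $\mathcal U$ for $0\le j\le s$. The same bounds hold for $\bar f$. For $x\in\M$ we have $\nabla\bar f(x)=\grad f(x)$, and the form $\nabla^2\bar f(x)$ restricted to $T_x\M$ is $\hess f(x)$.
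\end{lemma}
\begin{proof}
Let $G=\max\|\grad F\|$, so that the oscillation of $F$ is at most $\kappa G$. At a point attaining $G$, apply Assumption \ref{A1} with $\eta$ of length $2\kappa$ along the gradient. This gives $2\kappa G\le\kappa G+2L_g\kappa^2$, so $G\le2\kappa L_g$. Letting $\eta\to0$ in the assumptions gives $\|\hess F\|\le L_g+\kappa G$ and, for $s=3$, $\|\nabla\hess F\|\le L_H$.

For a unit vector $u$, let $\gamma(t)=\pi(z+tu)$. The tangent projector at $x\in\M$ is $D\pi(x)$, so (G2) bounds $\gamma'$ and its first two covariant derivatives. The chain rule now bounds $(F\circ\gamma)^{(j)}(0)=D^j\bar F(z)[u,\dots,u]$ for $1\le j\le s$. Polarization bounds $D^j\bar F$, and dominated convergence gives the bounds for $\bar f$.

Finally, $\bar f$ is constant along normal segments, so $\nabla\bar f(x)$ is tangent. The second fundamental form therefore contributes nothing to $\hess f(x)$.
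\end{proof}

We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}. If $X_1,\dots,X_b$ are independent, centered, symmetric $D\times D$ matrices with $\|X_i\|\le A$, then
\begin{equation}\label{hoeff}
\PP\Big(\Big\|\frac1b\sum_iX_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{bt^2}{8A^2}\Big).
\end{equation}
It applies to vectors by symmetric dilation.

\subsection{The Zeroth-order Multilevel Estimator}
For $c\in\M$, let $T_c\bar F$ be the Taylor polynomial of $\bar F$ at $c$ of degree $s-1$. Near $c$ we have $\bar F=\tilde F\circ\psi$. Here $\tilde F(\eta)=\bar F(c+\eta)$ is defined on $T_c\M\cong\R^d$, and $\psi$ is $\pi$ followed by the inverse of the chart $\eta\mapsto\pi(c+\eta)$. The map $\psi$ is known. Finite differences of $\tilde F$ therefore give $T_c\bar F$ from $O(d^{s-1})$ oracle calls. By Lemma \ref{lem:ext}, their error tends to zero with the difference step, uniformly in $\xi$.

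Define the scales $h_j=2^{-j}/(4\kappa)$ for $j\ge0$.

\begin{definition}[Multilevel estimator]
Fix a type $k\in\{0,1\}$, a finest level $J$, a bound $q$ on the number of requests, and $p\in(0,1)$. Set
\[
n_j=\big\lceil\Lambda(h_j/h_J)^{2(s-k)}\big\rceil,\qquad\Lambda=(J+1)^2\log\big(2dq(J+1)/p\big).
\]
Each level keeps a set of centers, initially empty. A request at $x\in\M$ processes $j=0,\dots,J$ in order. If no level-$j$ center is within $h_j$ of $x$, then $x$ becomes one. For $j\ge1$, its parent is a level-$(j-1)$ center $c$ within $h_{j-1}$ of $x$. With $n_j$ fresh samples we store
\[
P_{x,j}=P_{c,j-1}+\frac1{n_j}\sum_{i=1}^{n_j}\big(T_x\bar F(\cdot,\xi_i)-T_c\bar F(\cdot,\xi_i)\big),
\]
omitting the terms with $c$ when $j=0$. The request returns the polynomial of a level-$J$ center within $h_J$ of $x$.
\end{definition}

\begin{proposition}\label{prop:est}
There is a constant $B\ge\max\{L,3\}$ such that, with probability at least $1-p$, the polynomial $P$ returned at each of the first $q$ adaptively chosen requests $x$ satisfies
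\[
\|D^m(P-\bar f)(z)\|\le Bh_J^{s-m}\qquad(\|z-x\|\le h_J,\ k\le m<s).
\]
The level-$j$ centers form an $h_j$-separated subset of the requested points. If there are $N_j$ of them, the number of oracle calls is at most
\begin{equation}\label{cost}
C\Lambda d^{s-1}h_J^{-2(s-k)}\sum_{j=0}^JN_jh_j^{2(s-k)}.
\end{equation}
\end{proposition}
\begin{proof}
Separation and \eqref{cost} follow from the definition. Choose the difference steps so small that their total effect on each $D^mP(z)$ is at most $h_J^s$. It then suffices to treat exact Taylor polynomials.

Consider a new level-$j$ center $c$, and condition on the past. By Taylor's theorem, each sampled increment $X$ satisfies $\|D^mX(c)\|\le Ch_j^{s-m}$ for $m<s$. This also holds for $j=0$, because $h_0$ is a constant.

These gradients and Hessians are supported on a subspace of dimension at most $6d^2$ that does not depend on the sample. Indeed, by the chain rule, those of $\bar F$ at $c$ are supported on the sum of $T_c\M$ and the ranges of $\nabla^2\psi_1(c),\dots,\nabla^2\psi_d(c)$. Each of these matrices vanishes on pairs of normal vectors, so it has rank at most $2d$. The same applies at the parent.

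Let $E$ be the average of the $n_j$ increments minus its expectation. By \eqref{hoeff} and a union bound over at most $q(J+1)$ centers, with probability at least $1-p$ all centers satisfy
\begin{equation}\label{inc}
\|D^mE(c)\|\le\frac{C}{J+1}\,h_j^{k-m}h_J^{s-k}\qquad(0\le m<s).
\end{equation}
Expanding the polynomial $E$ about $c$ gives the same bound, with a larger $C$, within distance $2h_j$ of $c$.

Let $c_J$ be the center returned at $x$, and let $c_{J-1},\dots,c_0$ be its ancestors, with errors $E_J,\dots,E_0$. Then
\[
P=T_{c_J}\bar f+\sum_{j=0}^JE_j,\qquad\|z-c_j\|\le2h_J+\sum_{i=j}^{J-1}h_i=2h_j .
\]
For $m\ge k$, the bounds \eqref{inc} sum to at most $Ch_J^{s-m}$. Taylor's theorem gives the same bound for $D^m(T_{c_J}\bar f-\bar f)(z)$.
\end{proof}

\section{Stochastic Zeroth-order Algorithms on Compact Manifolds}\label{sec:alg}
\subsection{Descent with Stored Estimates}
Let $h$ be the largest scale such that $5Bh^{s-1}\le\epsilon$ and, if $s=3$, $15Bh\le\sqrt\epsilon$. Put $\tau=h^{s-1}$, so that $\tau\asymp\epsilon$. At a point $x$, Algorithm \ref{alg:desc} uses a vector $g\in T_x\M$. For $s=3$ it also uses a unit vector $u\in T_x\M$ and a number $\lambda$. We require
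\begin{equation}\label{acc}
\|g-\grad f(x)\|\le B\tau,\qquad
\langle u,\hess f(x)u\rangle-Bh\le\lambda\le\lambda_{\min}(\hess f(x))+Bh .
\end{equation}
One type-$1$ estimator with finest scale $h$, shared by all runs, provides these quantities. We take the tangent part of $\nabla P(x)$ and the least eigenpair of $\nabla^2P(x)$ restricted to $T_x\M$.

\begin{algorithm}[ht]
\caption{$\texttt{Descent}(x,\Delta)$}\label{alg:desc}
\begin{algorithmic}[1]
\WHILE{the steps $v$ taken so far satisfy $\tau\sum\|v\|<\Delta$}
\STATE If $\|g\|>4B\tau$, set $v=-\tau g/\|g\|$.
\STATE Otherwise, if $s=3$ and $\lambda<-14Bh$, set $v=hu$.
\STATE Otherwise, return $x$ as \emph{certified}.
\STATE Update $x\leftarrow\pi(x+v)$.
\ENDWHILE
\STATE Return $x$ as \emph{uncertified}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:desc}
Suppose \eqref{acc} holds. Each step moves $x$ by at most $2\|v\|\le2h$ and decreases $f$ by at least $\tau\|v\|$. A certified output solves $\mathrm P_s$, and an uncertified run decreases $f$ by at least $\Delta$.
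\end{lemma}
\begin{proof}
The distance bound holds because $\pi$ is a nearest-point map. By Lemma \ref{lem:ext}, a gradient step changes $f$ by at most
\[
-\tau(\|g\|-B\tau)+B\tau^2/2\le-\tau^2 .
\]
At a curvature step we have $\|\grad f(x)\|\le5Bh^2$, so the change is at most $Bh^3(5-13/2+1/6)\le-\tau h$. A certified point has gradient norm at most $5B\tau$. For $s=3$, its least Hessian eigenvalue is at least $-15Bh$.
\end{proof}

\subsection{Zeroth-order Riemannian Multilevel Search}
Put $a=1/s$ if $d\le2s$. For $d>2s$ put
\[
\theta=\frac{d-2s+2}{d-1},\qquad a=\frac{2+\theta}{s+d/2+s\theta}.
\]
Then $0<\theta<1$ and $0<sa<1$, and direct substitution gives
\begin{equation}\label{ident}
d(1-\theta)+\theta=2s-2,\qquad \alpha_s(d)=a(s+d/2)=2+(1-sa)\theta<3 .
\end{equation}

Let $r$ be the smallest scale that is at least $9\kappa^4\epsilon^a$, if there is one. Then $2h\le r\le18\kappa^4\epsilon^a$. Put $\delta=Br^s$. Let $\N$ be a maximal $r$-separated subset of $\M$, and join two of its points if their distance is at most $3r$.

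To \emph{evaluate} $z\in\N$, we request a polynomial at $z$ from a type-$0$ estimator with finest scale $r$. We record its minimum $\hat f_z$ on $\{x\in\M:\|x-z\|\le r\}$ and a minimizer $x(z)$. No point is evaluated twice. Let $f_z$ be the minimum of $f$ on the same set. On the event of Proposition \ref{prop:est},
\begin{equation}\label{val}
|\hat f_z-f_z|\le\delta,\qquad f(x(z))\le\hat f_z+\delta .
\end{equation}

\begin{algorithm}[ht]
\caption{Zeroth-order Riemannian Multilevel Search (\texttt{ZO-RMS})}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $r$ does not exist, return $\texttt{Descent}(x_0,\infty)$.
\STATE Evaluate $\lceil\sqrt{|\N|}\log(4/p)\rceil$ independent uniform points of $\N$. Let $z_0$ have the least estimate, and put $t_0=\hat f_{z_0}$.
\STATE Set $x_1=\texttt{Descent}(x(z_0),7\delta)$. Return $x_1$ if it is certified.
\STATE Choose $z_1\in\N$ within $r$ of $x_1$. By breadth-first search, find the component $\mathcal K$ of $z_1$ in $\{z:\hat f_z<t_0-2\delta\}$. Let $z_2$ minimize $\hat f_z$ over $\mathcal K$.
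\STATE Return $\texttt{Descent}(x(z_2),7\delta)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $s\in\{2,3\}$, $d\ge1$ and $\epsilon,p\in(0,1/2)$, problem $\mathrm P_s$ can be solved with probability at least $1-p$ using
\[
\tO\big(d\,\epsilon^{-\alpha_s(d)}\big)
\]
oracle calls. The hidden constant depends only on $\kappa$, $L_g$ and, for $s=3$, $L_H$.
\end{theorem}
\begin{proof}
We first show that Algorithm \ref{alg:main} uses $\tO(d^{s-1}\epsilon^{-\alpha_s(d)})$ calls. Give each estimator failure probability $p/4$, and abort if a count exceeds the bounds below. We work on the event that both estimators are accurate.

\emph{Correctness.} In line 1, descent ends with a certified point because $f$ is bounded. Suppose instead that line 4 is reached. By \eqref{val} and Lemma \ref{lem:desc},
\[
f(x_1)\le t_0-6\delta,\qquad\hat f_{z_2}\le\hat f_{z_1}\le t_0-5\delta,\qquad f(x(z_2))\le t_0-4\delta .
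\]
In particular $\mathcal K$ is well defined. To each iterate $x$ of line 5, assign a net point $z$ within distance $r$, starting with $z_2$. Consecutive net points are equal or adjacent, since $2h\le r$. If one lies in $\mathcal K$, then the next has been evaluated and satisfies $\hat f_z\le f(x)+\delta\le t_0-3\delta$. Hence all of them lie in $\mathcal K$, and every iterate satisfies
\[
f(x)\ge\hat f_z-\delta\ge\hat f_{z_2}-\delta\ge f(x(z_2))-2\delta .
\]
The last descent cannot decrease $f$ by $7\delta$, so its output is certified.

\emph{Cost of the values.} Order $\N$ by $f_z$. With probability at least $1-p/4$, line 2 samples one of the lowest $\lceil\sqrt{|\N|}\rceil$ points, say $z_*$. Every $z\in\mathcal K$ has $f_z<t_0-\delta\le f_{z_*}$, so $|\mathcal K|\le\sqrt{|\N|}$. By (G3), degrees are at most $(3\kappa)^d$. The number of evaluated net points is thus at most
\[
C\log(4/p)\,(9\kappa^4/r)^{d/2}\le q:=C\log(4/p)\,\epsilon^{-ad/2}.
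\]
Note that $ad/2\le3$. For the type-$0$ estimator we have $N_j\le\min\{(\kappa^2/h_j)^d,q\}$.

If $d>2s$, a weighted geometric mean gives $N_jh_j^{2s}\le\kappa^{4s}q^{1-2s/d}$. Then \eqref{cost} is
\[
\tO\big(d^{s-1}r^{-2s}q^{1-2s/d}\big)=\tO\big(d^{s-1}\epsilon^{-a(s+d/2)}\big).
\]
If $d\le2s$, then $N_jh_j^{2s}\le C$ and the cost is $\tO(\epsilon^{-2})$.

\emph{Cost of the descents.} Put $\ell=\epsilon^{sa-1}\ge1$. The iterates lie on at most two polygonal paths of total length $O(\ell)$. This also holds in line 1, where $\epsilon^a$ is bounded below and $|f|\le L$. There are $O(\epsilon^{-2})$ iterates. Separation of the type-$1$ centers gives
\[
N_j\le\min\{(\kappa^2/h_j)^d,\ C\ell/h_j\}.
\]
If $d>2s$, take the geometric mean with weights $1-\theta$ and $\theta$. By \eqref{ident}, $N_jh_j^{2s-2}\le C\ell^\theta$, with $C$ independent of $d$. The cost is $\tO(d^{s-1}\epsilon^{-2}\ell^\theta)$. If $d\le2s$, then $\ell=1$ and the second bound on $N_j$ gives cost $\tO(\epsilon^{-2})$.

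By \eqref{ident}, both costs are $\tO(d^{s-1}\epsilon^{-\alpha_s(d)})$. This proves the theorem for $s=2$, and for $s=3$ when $d\le\log(1/\epsilon)$.

\emph{The case $s=3$ and $d>\log(1/\epsilon)$.} Since $3-\alpha_3(d)=O(1/d)$, it suffices to achieve $\tO(d\epsilon^{-3})$. Run $\texttt{Descent}(x_0,\infty)$, taking $g$ from the type-$1$ estimator for $s=2$ with finest scale in $(\tau/2,\tau]$. Here $N_j\le C/(\epsilon h_j)$, so the gradients cost $\tO(d\epsilon^{-3})$.

Each curvature step decreases $f$ by at least $h^3$, so $(u,\lambda)$ is needed $O(h^{-3})$ times. Each time, allow failure probability $p'=cph^3$. Let $\hat H$ be the mean Riemannian Hessian of $\tO(h^{-2})$ fresh samples at $x$. By \eqref{hoeff}, $\|\hat H-\hess f(x)\|\le h$ with probability at least $1-p'/2$.

Apply the power method to $LI-\hat H$ from a uniform unit vector. With probability at least $1-p'/2$, its initial component along a least eigenvector of $\hat H$ has size at least $cp'/\sqrt d$. Relative to it, components with eigenvalue above $\lambda_{\min}(\hat H)+h/2$ are multiplied by at most $1-h/(4L)$ per iteration. After $\tO(1/h)$ iterations we get a unit vector $u$ with
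\[
\lambda:=\langle u,\hat Hu\rangle\le\lambda_{\min}(\hat H)+h .
\]
Finite differences give each product with $\hat H$ to any accuracy from $\tO(dh^{-2})$ values. Since $B\ge3$, \eqref{acc} holds. The total cost is $\tO(dh^{-6})=\tO(d\epsilon^{-3})$.
\end{proof}

\begin{remark}\label{rem}
Taking $p=\epsilon^2$ gives $\E\|\grad f(x)\|^2=O(\epsilon^2)$ and, for $s=3$, $\E\lambda_{\min}(\hess f(x))\ge-O(\sqrt\epsilon)$. These are the criteria of \cite{LBM}.

In Algorithm \ref{alg:main}, each ambient coefficient of an increment can also be estimated from its own batch. A coefficient involves at most four directional derivatives of $\bar F$ of order at most two. Each sample is then evaluated an absolute number of times. This multiplies the cost by a power of $n$ and preserves the exponent.
\end{remark}

\section{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix $\M$, $R$ and $L_g,L_H,\sigma>0$. Let $s=3$, or let $s=2$ and $\M=\mathbb S^d$. Suppose a randomized algorithm solves $\mathrm P_s$ with probability at least $2/3$ on every instance with gradient variance at most $\sigma^2$. Then, for all sufficiently small $\epsilon$, its worst-case number of oracle calls is at least
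\[
c\,\epsilon^{-\underline\alpha_s(d)}/\log^2(1/\epsilon),
\]
where $c>0$ depends only on the fixed data. Samples may be reused without restriction.
\end{theorem}

In this section constants may depend on $\M$, and auxiliary symbols are defined afresh. It suffices to construct sample functions with uniformly bounded $C^s$ norm. After multiplication by a small constant, they satisfy the variance bound and the assumptions of $\mathrm P_s$. This follows from Taylor's theorem for $\|\eta\|\le1$ and from boundedness for $\|\eta\|>1$. Until the final paragraph of the proof, we assume $d>4s+2$.

We join the minimum of a fixed function to a long descending trench that passes through many narrow doors. A weak slope points to each door, so that the trench has no stationary point before its end. Noise hides these slopes.

\subsection{A Long Tube}
Every closed connected manifold has a Morse function $b$ with exactly one local minimum \cite[Chapter 3]{Mat}. By the Morse lemma and rescaling, we may assume that $\{b\le36\}$ is a coordinate ball on which $b(x)=\|x\|^2$.

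\begin{lemma}\label{lem:tube}
There is $c_0>0$ with the following property. For large $\ell$ and $\rho=c_0\ell^{-1/(d-3)}$, there is a smooth embedding
\[
\Phi:[-3/4,\ell]\times\{v\in\R^{d-1}:\|v\|\le30\rho\}\to\{\|x\|<5\}
\]
with $\Phi(t,v)=(t,v)$ for $t\le1$. The derivatives of $\Phi$ and $\Phi^{-1}$ of each fixed positive order are bounded uniformly in $\ell$. With $\beta(t)=\frac{d}{dt}\|\Phi(t,0)\|^2$,
\[
\partial_t\|\Phi(t,v)\|^2=\beta(t)(1+O(\rho)),\qquad\beta(t)\ge1/\ell\quad(t\ge1/2).
\]
\end{lemma}
\begin{proof}
The torus $\R^{d-2}/\mathbb Z^{d-2}$ embeds in $\R^{d-1}$ by repeated rotation. Fix an embedding $E$ of it in $\mathbb S^{d-1}$ with $E(0)=e_1$. Let $N^{d-3}=2\ell$ and $\omega=(1,N^{-1},\dots,N^{-(d-3)})$. For $0\le u\le\ell$, the first coordinate of $u\omega$ that is at most $1/2$ shows that
\begin{equation}\label{torus}
\operatorname{dist}(u\omega,\mathbb Z^{d-2})\ge\min\{u,1/(2N)\}.
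\end{equation}
Choose smooth functions $A$ and $S$, with uniformly bounded derivatives, such that:
\begin{itemize}
\item $A(t)=t$ for $t\le2$, $A'=1/\ell$ for $t\ge3$, and $1/\ell\le A'\le1$;
\item $S=0$ for $t\le1$, $S'=1$ for $t\ge2$, and $0\le S'\le1$.
\end{itemize}
Put $\gamma(t)=A(t)E(S(t)\omega)$. Then $\|\gamma\|\le4$ and $\|\gamma'\|\asymp1$. Moreover,
\[
\|\gamma(t)-\gamma(t')\|\ge c\min\{|t-t'|,1/N\}.
\]
For $t,t'\ge1$ this follows from \eqref{torus} and $A'+S'\ge1$. For $t,t'\le1$ the curve is straight. In the remaining case it follows by comparing $\|\gamma(t)\|$ with $\|\gamma(t')\|$.

Let $U(t)$ be a parallel orthonormal frame of the normal bundle of $\gamma$, standard for $t\le1$. Thus the columns of $U'$ are multiples of $\gamma'$. Set $\Phi(t,v)=\gamma(t)+U(t)v$. Its derivatives are bounded and its differential is uniformly invertible. If $c_0$ is small, two points with the same image have $|t-t'|=O(\rho)$, so they coincide by the inverse function theorem.

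Finally, $\partial_t\Phi=(1+O(\rho))\gamma'$ with a scalar factor, $Uv\perp\gamma'$, and $\beta=2AA'$. These give the last two claims.
\end{proof}

\subsection{The Hard Instances}
With $\nu$ as in \eqref{alphalow}, put
\[
r=\rho^{1+\nu},\quad\delta=r^s,\quad\tau=\delta/\ell,\quad k=2s+\lceil2(d-2)/\nu\rceil,\quad m=d-1-k .
\]
The choice of $\nu$ ensures that
\begin{equation}\label{km}
\nu k\ge2d-4+2s\nu,\qquad\nu m\ge3d-6+2s\nu .
\end{equation}
We use coordinates $(t,v)$ in the tube and write $v=(w,y)\in\R^m\times\R^k$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, with $\chi'<0$ in between.

\paragraph{Background.}
Choose a cutoff $\eta(t)\in[0,1]$ that is supported in $[1/2,\ell-1]$ and equals $1$ on $[1,\ell/2]$. We may take it to have bounded derivatives and $|\eta'|\le C\beta$ on its support. In the tube, set
\[
\tilde b(t,v)=b(t,v)+\eta(t)\,\chi\big(\|v\|/(20\rho)\big)\big(b(t,0)-b(t,v)\big),
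\]
and set $\tilde b=b$ elsewhere. By Lemma \ref{lem:tube},
\begin{equation}\label{back}
\partial_t\tilde b=\beta(1+O(\rho))\quad(t\ge1/2),\qquad\|\nabla_v\tilde b\|\le C .
\end{equation}
Also, $\tilde b$ does not depend on $v$ when $1\le t\le\ell/2$ and $\|v\|\le10\rho$. Fix a smooth $\phi$ with $\phi=0$ on $(-\infty,25]$ and $\phi'>0$ on $(25,\infty)$.

\paragraph{Trench.}
Choose a smooth $q(t)\ge0$ that vanishes for $t\le-1/2$, is at least $3/2$ on $[-1/4,1/2]$, and equals $2\beta$ for $t\ge1/2$. Let $D(t)=\delta\int_{-1/2}^tq$ for $t\le\ell/2$, and bring $D$ to zero on $[\ell/2,\ell/2+1]$ with a fixed cutoff. Then $D$ and its derivatives are $O(\delta)$, and $D\ge\delta$ on $[1/2,\ell/2]$.

There are $K=\lfloor(\ell/2-1)/\rho\rfloor$ stages. Stage $i$ consists of the points with $t=1+(i-1+u)\rho$, where $0\le u<1$. Draw independent $w_1,\dots,w_K\in\R^m$ and $y_1,\dots,y_K\in\R^k$, uniformly from the balls of radius $\rho$ about $0$. Put $w_0=0$.

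In stage $i$, let $W(t)$ move from $w_{i-1}$ to $w_i$ along a segment, with a fixed smooth profile, while $u\in[0.4,0.6]$. Elsewhere $W$ is locally constant. Let $\vartheta(u)\in[0,1]$ be a fixed smooth cutoff, supported in $[0.2,0.8]$ and equal to $1$ on $[0.3,0.7]$. Outside the stages put $\vartheta=0$. With $\bar r(t)=r+(\rho-r)\chi(t)$, define
\[
V=\chi\Big(\frac{\|w-W(t)\|}{\bar r(t)}\Big),\qquad
\Psi=(1-\vartheta)\,\chi\Big(\frac{\|y\|}{4\rho}\Big)+\vartheta\,\chi\Big(\frac{\|y-y_i\|}{r}\Big).
\]
The trench term is the product $D(t)V\Psi$. The door of stage $i$ is at $y=y_i$.

\paragraph{Noise.}
Let $\lambda_j=6\rho(2/3)^j$, and let $J$ be the first index with $\lambda_J\le r/2$. Thus $J\asymp\log(1/\rho)$. Fix a smooth $\zeta(u)\in[0,1]$, supported in $(0,1)$ and equal to $1$ on $[0.1,0.9]$. For $0\le j\le J$ and lattice points $z\in\frac{\lambda_j}{100\sqrt k}\mathbb Z^k$ with $\|z\|\le2\rho$, define in stage $i$
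\[
\psi_{ijz}=\zeta(u)\,\chi\big(\|w\|/(6\rho)\big)\,\chi\big(\|y-z\|/\lambda_j\big).
\]
Let $z_{ij}$ be a level-$j$ lattice point nearest to $y_i$, so that $\|z_{ij}-y_i\|\le\lambda_j/200$.

A sample $\xi$ consists of independent signs $\xi_{ijz}\in\{-1,1\}$. Their mean is
\[
\mu_j=c_1\tau(J+1)\lambda_j^{1-s}
\]
if $z=z_{ij}$, and zero otherwise. Here $c_1>0$ is a small constant. We have $\mu_j=O(Jr/\ell)$, so $\mu_j\le1/2$ for large $\ell$. Extending the trench term and the $\psi_{ijz}$ by zero, set
\begin{equation}\label{hard}
F(\cdot,\xi)=\delta\tilde b+\phi(b)-D(t)V\Psi-\frac1{J+1}\sum_{i,j,z}\lambda_j^s\,\xi_{ijz}\,\psi_{ijz}.
\end{equation}

These functions have uniformly bounded $C^s$ norm. Derivatives up to order $s$ of $\delta\tilde b$ and of the trench term are $O(\delta r^{-s})=O(1)$. Those of $\lambda_j^s\psi_{ijz}$ are $O(1)$, and each point lies in $O(1)$ supports per level.

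In the tube, the mean function is
\[
f=\delta\tilde b-D(t)V\Psi-G,\qquad G=c_1\tau\sum_{i,j}\lambda_j\psi_{ijz_{ij}} .
\]
Since $\sum_j\lambda_j\le18\rho$, we can fix $c_1$ so that $|\partial_tG|\le\tau/20$. Also $\|\nabla_vG\|\le C\tau(J+1)\le C\delta$.

On $\mathbb S^d$ we modify the construction to hide the maximum as well. Take $b(x)=100(1+x_{d+1})$ and $\phi=0$. Use \eqref{hard} on the southern hemisphere, and extend it by $F(-x,\xi)=200\delta-F(x,\xi)$. The result is smooth, because $F=\delta b$ near the equator. By reflection, we may assume that all queries and outputs lie in the closed southern hemisphere, and we consider only those points.

\begin{lemma}\label{lem:loc}
There is $c>0$ such that, for large $\ell$, every solution of $\mathrm P_s$ with accuracy $c\tau$ lies in
\[
\mathcal T=\{(t,w,y):t\ge\ell/2,\ \|w-w_K\|\le r\}.
\]
\end{lemma}
\begin{proof}
Outside the tube, $\grad f=(\delta+\phi'(b))\grad b$. A solution there has $\|\grad b\|\le c/\ell$, so it is within $O(1/\ell)$ of a critical point of $b$. This is not the minimum, because the tube contains the coordinate ball of radius $30\rho$ and $1/\ell=o(\rho)$. On the southern hemisphere there is no other critical point. On a general manifold, near each other critical point,
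\[
\hess f=(\delta+\phi'(b))\hess b+\phi''(b)\,\grad b\otimes\grad b
\]
has an eigenvalue below a negative constant. So there is no solution outside the tube.

At each point of the tube outside $\mathcal T$, we now find a bounded direction in which the derivative of $f$ has size $\Omega(\tau)$. Each case excludes the earlier ones.

\emph{Case 1: $t\le1/2$.} Here $f=\delta(t^2+\|v\|^2)-D(t)V\Psi$, and $V\Psi$ is nonincreasing along rays in $v$. If $\|v\|\ge\rho/2$, the radial derivative is at least $\delta\rho\ge\tau$. Otherwise $V\Psi=1$ nearby, and $\partial_tf=\delta(2t-q)\le-\delta/2$.

\emph{Case 2: $\|w-W\|>\bar r$ or $\|y\|>4\rho$.} The trench term vanishes nearby. By \eqref{back} and $\delta\beta\ge\tau$, we have $\partial_tf\ge\tau/2$.

In the remaining cases $1/2<t<\ell/2$, $\|w\|\le2\rho$ and $\|y\|\le4\rho$.

\emph{Case 3: the point is in stage $i$, $u\in[0.2,0.8]$ and $\|y-y_i\|\ge r/2$.} Differentiate in the direction $e=(y-y_i)/\|y-y_i\|$. We have $\partial_e\tilde b=0$. Each radial cutoff in $y$ that occurs in $\Psi$ or $G$ is nonincreasing along $e$. Indeed, wherever the cutoff with center $z$ has nonzero gradient, $\|y-z\|\ge2\|y_i-z\|$, and hence $\langle y-z,e\rangle\ge\|y-z\|/3$.

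The intervals $[0.55\lambda_j,0.95\lambda_j]$ cover $[r/2,5\rho]$. So for some $j$ we have $\|y-z_{ij}\|/\lambda_j\in[0.54,0.96]$, where $\chi'$ is bounded away from zero. The other two factors of $\psi_{ijz_{ij}}$ equal $1$. Therefore $\partial_ef\ge-\partial_eG=\Omega(\tau)$.

\emph{Case 4: all other points.} Here $\Psi=\chi(\|y\|/(4\rho))$ nearby. The bounded vector field
\[
X=\partial_t+\Big(W'+\frac{\bar r'}{\bar r}(w-W)\Big)\cdot\nabla_w
\]
annihilates $V$ and $\Psi$, and $XG=\partial_tG$. We also have $X\tilde b=\beta(1+O(\rho))$. For $t\ge1$ this holds because $\nabla_v\tilde b=0$. For $t<1$ it holds because $\beta\ge1$ and the $w$-component of $X$ is $O(\rho)$. Thus
\[
Xf=\delta\beta\big(1-2V\Psi+O(\rho)\big)-\partial_tG .
\]
If $|1-2V\Psi|\ge1/4$, then $|Xf|\ge\tau/10$. Otherwise $V$ and $\Psi$ are both at least $3/8$, and one of them is at most $4/5$. They depend on different components of $v$, so $\|\nabla_v(V\Psi)\|=\Omega(1/\rho)$. It follows that $\|\nabla_vf\|\ge\Omega(\delta/\rho)-C\delta\ge\tau$.
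\end{proof}

\subsection{The Oracle Complexity}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
For a small constant $c_2>0$, put
\[
T=\Big\lfloor\frac{c_2\,\rho^{2s-2}}{\tau^2(J+1)^2}\Big\rfloor,\qquad Q=\lfloor KT/10\rfloor .
\]
The definitions give $K\asymp\rho^{-(d-2)}$ and
\begin{equation}\label{orders}
\tau\asymp\rho^{d-3+s+s\nu},\qquad T\asymp\frac{\rho^{-(2d-4+2s\nu)}}{\log^2(1/\rho)},\qquad Q\asymp\frac{\rho^{-(3d-6+2s\nu)}}{\log^2(1/\rho)} .
\end{equation}
Consider an algorithm with at most $Q$ queries, counting its output as a last query. Run it on the random instance \eqref{hard}. Some fixed stage $i$ receives at most $Q/K\le T/10$ queries in expectation. Stop the algorithm just before its $(T+1)$-st query in that stage. By Markov's inequality, this affects the run with probability at most $1/10$.

Let $t^-$ and $t^+$ correspond to $u=0.3$ and $u=0.7$ in stage $i$. Define
\[
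H=\{\text{points of stage $i$ with }\|y-y_i\|\le r\}\ \cup\ \{t\ge t^+,\ \|w-W(t)\|\le r\}.
\]
Then $\mathcal T\subset H$. Let $\mathcal E$ be the event that the stopped algorithm queries a point of $H$.

Obtain $Z$ from the trench term by deleting $\vartheta\chi(\|y-y_i\|/r)$ in stage $i$ and setting the result to zero for $t\ge t^-$. Outside $H$, the trench term equals $Z$. The function $Z$ depends only on the vectors $w_{i'},y_{i'}$ with $i'<i$.

We compare two modified experiments. Under $\PP_1$, the trench term is replaced by $Z$. Under $\PP_0$, in addition, all signs of stage $i$ are unbiased. The true experiment and $\PP_1$ can be coupled to agree until the first query in $H$. Hence $\mathcal E$ has the same probability in both.

Enlarge the transcript so that each query also reveals, for the chosen sample, the signs of all $\psi_{i'jz}$ whose support contains the query point. Under $\PP_0$, the transcript is independent of $(y_i,w_i,\dots,w_K)$. For $t\ge t^+$, the point $W(t)$ is a convex combination of at most two of $w_i,\dots,w_K$, and one weight is at least $1/2$. A union bound, \eqref{km} and \eqref{orders} give
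\[
\PP_0(\mathcal E)\le T(r/\rho)^k+Q(2r/\rho)^m=O\big(1/\log^2(1/\rho)\big).
\]
This is at most $1/10$ for large $\ell$.

It remains to compare the joint laws of the hidden vectors, the algorithm's seed and the transcript. Given the hidden vectors, each reply is determined by the revealed signs. In the chain rule for relative entropy, only the first revelation of a sign $\xi_{ijz_{ij}}$ in each sample contributes. Its contribution is $-\frac12\log(1-\mu_j^2)\le\mu_j^2$.

A query reveals such a sign only if it lies in stage $i$ and $\|y-y_i\|\le2\lambda_j$. Under $\PP_0$, each of the at most $T$ queries in that stage does so with probability at most $(2\lambda_j/\rho)^k$. Since $k>2s-2$,
\[
\mathrm{KL}(\PP_0\|\PP_1)\le T\sum_{j=0}^J(2\lambda_j/\rho)^k\mu_j^2\le CT\tau^2(J+1)^2\rho^{2-2s}\le Cc_2 .
\]
Choose $c_2$ so that the right side is at most $1/50$. Pinsker's inequality gives $\PP_1(\mathcal E)\le2/10$.

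By Lemma \ref{lem:loc}, the original algorithm succeeds with probability at most $3/10$ on the random instance. The same bound therefore holds on some fixed instance. After the constant rescaling, the accuracy is $\epsilon=c\tau$, and every small $\epsilon$ arises as $\ell$ varies. By \eqref{orders}, $Q\asymp\epsilon^{-\underline\alpha_s(d)}/\log^2(1/\epsilon)$.

Finally, let $d\le4s+2$. Take a Morse function $b_1$ and a smooth $b_2$ whose gradient is nonzero at the critical points of $b_1$. Let $F=c(\xi^{(1)}b_1+\xi^{(2)}b_2)$, with independent signs whose means are either $(C\epsilon,0)$ or $(0,C\epsilon)$. For large $C$, the two instances have disjoint sets of $\epsilon$-stationary points. One sample has relative entropy $O(\epsilon^2)$ between them. By Pinsker's inequality, $\Omega(\epsilon^{-2})$ calls are needed.
\end{proof}

\section{Conclusions}
On every compact manifold, both nonconvex smooth stochastic problems of \cite{LBM} can be solved with an accuracy exponent below $3$. For bounded $\kappa$, the dependence on $d$ remains linear up to logarithms. The optimal exponents are $3-13/d+O(d^{-2})$ for stationary points on spheres and $3-21/d+O(d^{-2})$ for approximate local minimizers on any closed connected manifold.

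The gain over $\epsilon^{-3}$ is polynomial for each fixed manifold, and it becomes a constant once $d$ is of order $\log(1/\epsilon)$. We have not determined the $O(d^{-2})$ term. The lower bounds do not address the prefactor $d$, and the upper bound makes no claim about running time.

\end{document}
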